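# How many dimensions does a measure of distortion need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Chennuru Vankadara and von Luxburg suggest that a measure of distortion should allow doubling spaces to be embedded in constant dimension with constant distortion. We ask which constant dimension. We answer this exactly for their normalized average distortion and for all its higher moments. For data of Assouad dimension $s$, the least dimension in which the normalized $q$-th moment can always be kept bounded is

$$\max\big\{\lfloor s\rfloor+1,\;\; 2\lfloor\min(s,q/2)\rfloor+1\big\}.$$

The first term comes from volume and the second from topology. The guarantee is uniform over sample sizes and probability distributions. The main step shows that a doubling metric can be stretched to have Nagata dimension $k$, with almost no increase in Assouad dimension, while any given moment of the stretch of order below $2k+2$ stays bounded.

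## 1 Introduction

Anyone who embeds data into a Euclidean space has to choose the dimension of that space. The usual hope is that a dimension close to the intrinsic dimension of the data will do, however large the sample is. Whether this is so depends on how distortion is measured.

Chennuru Vankadara and von Luxburg (2018) compare measures of distortion from a machine learning point of view. One of their criteria is whether doubling spaces embed in *some* constant dimension with constant distortion. Worst case distortion fails this test (Semmes, 1996), and their $\sigma$-distortion passes it. For the normalized average distortion, their table has a question mark.

In this paper we refine the criterion and ask for the *least* such dimension. We show that for the normalized average distortion it is the first integer above the intrinsic dimension. We then determine how it grows as the average is replaced by higher moments, which approach the worst case.

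The closest earlier results are due to Abraham, Bartal, and Neiman (2008, 2011). They embed spaces of doubling dimension $\dim$ into dimension $\tilde O(\dim)$ with constant average distortion. As restated in the supplement of Chennuru Vankadara and von Luxburg (2018, Theorem B), their theorem would already bound the normalized average in some constant dimension. Our contribution is therefore the exact dimension, which turns out not to depend on the doubling constant once the growth exponent is fixed. Abraham, Bartal, and Neiman (2007) also show that every finite metric is dominated by an ultrametric with bounded $q$-th moment of the stretch for $q<2$, and that this fails at $q=2$. For doubling spaces we find that this is the first of a sequence of thresholds $q=2,4,6,\dots$.

The following table summarizes the result. Each entry is the least dimension that suffices for all data with growth exponent $s$ (see Sections 2 and 3.1 for definitions).

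| Exponent / moment | $1\le q<2$ | $2\le q<4$ | $4\le q<6$ | $6\le q<8$ | $8\le q<\infty$ |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $0\le s<1$ | 1 | 1 | 1 | 1 | 1 |
| $1\le s<2$ | 2 | 3 | 3 | 3 | 3 |
| $2\le s<3$ | 3 | 3 | 5 | 5 | 5 |
| $3\le s<4$ | 4 | 4 | 5 | 7 | 7 |
| $4\le s<5$ | 5 | 5 | 5 | 7 | 9 |

## 2 Normalized measures of distortion

Let $(X,d)$ be a finite metric space and $P$ a probability distribution on $X$ that is not a point mass. Let $\Pi$ be $P\times P$ conditioned on the two points being distinct. For an injective map $f:X\to\mathbb R^D$, write $\rho_f(u,v)=|f(u)-f(v)|/d(u,v)$.

**Normalized $l_q$-distortion** (with $1\le q<\infty$):

$$\Phi_q(f):=\frac{(\mathbb E_\Pi\,\rho_f^{\,q})^{1/q}}{\min_{u\ne v}\rho_f(u,v)}.$$

This quantity is scale invariant and nondecreasing in $q$. For uniform $P$, $\Phi_1$ is the normalized average distortion $\Phi_{navg}$, and $\Phi_q$ tends to the worst case distortion as $q\to\infty$. The minimum runs over all pairs. A bound on $\Phi_q$ thus says that, after rescaling, no distance shrinks and few distances grow by much.

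## 3 Constant distortion in the least dimension

### 3.1 Definitions

**Growth.** A metric space is *$(K,s)$-homogeneous* if, for all $0<r\le R$, every set of diameter at most $R$ can be covered by at most $K(R/r)^s$ sets of diameter at most $r$. The *Assouad dimension* is the infimum of the $s$ for which some $K$ works. It is finite exactly for doubling spaces.

**Topology.** A metric space is *$(\Gamma,k)$-Nagata*, where $\Gamma\ge1$, if for every $r>0$ it has a cover by sets of diameter at most $\Gamma r$ such that each set of diameter at most $r$ meets at most $k+1$ of them. The least $k$ for which some $\Gamma$ works is the *Nagata dimension*, a quantitative form of topological dimension. Ultrametrics have Nagata dimension $0$, and $\mathbb R^m$ has Nagata dimension $m$.

**The critical dimension.** For $s\ge0$ and $1\le q<\infty$, let

$$D^*(s,q):=\max\big\{\lfloor s\rfloor+1,\; 2\lfloor\min(s,q/2)\rfloor+1\big\}.$$

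### 3.2 Theoretical results: fewer dimensions do not suffice

All proofs are in the supplement.

**Theorem 1 (Below the critical dimension, distortion is unbounded).** *Let $1\le D<D^*(s,q)$. There are $K,c>0$ and $(K,s)$-homogeneous spaces with arbitrarily many points $n$ such that, for uniform $P$, every embedding $f$ into $\mathbb R^D$ has $\Phi_q(f)\ge c(\log n)^{1/q}$.*

### 3.3 Embeddings in the critical dimension

An embedding of low dimension may have to tear the space. Tearing along sets of codimension $k+1$ leaves a $k$-dimensional space. A pair is badly stretched only if *both* its points lie near a tear, which suggests the threshold $q=2(k+1)$. The difficulty is to tear at all scales, for an arbitrary distribution, without increasing the growth exponent.

**Theorem 2 (Topological dimension can be lowered at bounded cost).** *Fix $K$, $s'>s\ge0$ and $1\le q<\infty$, and let $k=\lfloor\min(s,q/2)\rfloor$. There are $\beta\in(0,1)$ and $C$ such that every finite $(K,s)$-homogeneous space $(X,d)$, with any distribution $P$, carries a metric $e$ with the following properties:*

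*(a) $e^\beta\ge d$ on all pairs, and $\mathbb E_\Pi(e^\beta/d)^q\le C$;*

*(b) $(X,e)$ is $(C,\beta s')$-homogeneous, that is, $(X,e^\beta)$ is $(C,s')$-homogeneous;*

*(c) $(X,e)$ is $(C,k)$-Nagata.*

A general position argument turns this into the converse of Theorem 1.

**Theorem 3 (Doubling spaces: constant distortion in the critical dimension).** *Let $D\ge D^*(s,q)$. For every $K$ there is $C=C(K,s,q)$ such that every finite $(K,s)$-homogeneous space, with any distribution $P$, has an embedding $f$ into $\mathbb R^D$ with $\Phi_q(f)\le C$.*

For low moments, the threshold holds for each space individually.

**Theorem 4 (Normalized average distortion detects the intrinsic dimension).** *Let $M$ be any metric space, of Assouad dimension $s\in[0,\infty]$, and let $1\le q<2$. With uniform distributions, the quantity*

$$\sup_{X\subset M\text{ finite}}\ \inf_{f:X\to\mathbb R^D}\Phi_q(f)$$

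*is finite if $D>s$ and infinite if $D<s$.*

## 4 Examples

**Manifolds.** Samples from a compact $m$-dimensional Riemannian manifold embed into $\mathbb R^{m+1}$ with bounded $\Phi_{navg}$, whatever its topology. Samples from the projective plane embed into $\mathbb R^3$ with bounded $\Phi_q$ for each $q<4$, although the surface itself has no topological embedding there.

**The Heisenberg group.** This space has Assouad dimension $4$, and its samples have unbounded worst case distortion in every fixed dimension (Semmes, 1996). Their optimal $\Phi_{navg}$ is unbounded in $\mathbb R^3$ and bounded in $\mathbb R^5$. Any fixed moment can be kept bounded in $\mathbb R^9$.

**Comparison with $\sigma$-distortion.** For uniform $P$, the $\sigma$-distortion equals $\mathbb E_\Pi\rho_f^2/(\mathbb E_\Pi\rho_f)^2-1$. Apply a standard Gaussian linear functional to Euclidean data. The numerator has mean $1$, and the denominator has mean at least $2/\pi$. So Euclidean data of any dimension embed into the line with $\sigma$-distortion at most $\pi/2-1$, and Theorem 4 has no analogue for this measure.

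## 5 Discussion

The dimension that a normalized measure of distortion needs is governed by two obstructions. Volume is felt by every moment. The topology of $m$-dimensional complexes is felt exactly by the moments of order at least $2m$.

The constants in the upper bounds are not optimized, one of them is obtained by contradiction, and we make no claim about efficient algorithms. For an individual space, the case $D=s$ of Theorem 4 can go either way: the supremum is finite for $M=\mathbb R^D$ and infinite for an increasing union of the ultrametrics of Section A.1.

# Supplement

Balls $B(x,r)$ are closed. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters, never on the space or the distribution. Some proofs choose a large $L$ or a small $\varepsilon$. The constants used to make that choice are independent of it, while those in the final conclusions may depend on it. A *$t$-net* is a maximal set with mutual distances greater than $t$.

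## A Proof of Theorem 1

If $D<D^*(s,q)$, then either $D\le s$ or $\lceil D/2\rceil\le\min(s,q/2)$. We treat these cases in turn, scaling $f$ so that $\min\rho_f=1$.

### A.1 The volume obstruction: $D\le s$

We apply the Brunn–Minkowski inequality along an ultrametric, as do Bădoiu, Chuzhoy, Indyk, and Sidiropoulos (2006).

Let $X$ consist of the $n=2^{bD}$ words of length $b$ over $2^D$ letters. Distinct words whose longest common prefix has length $l$ are at distance $2^{b-l}$. This space is $(2^D,D)$-homogeneous. A *block of height $i$* is the set of $2^{iD}$ words with a given prefix of length $b-i$.

Fix $A\subset X$. For a block $V$ of height $i$, let $U_V$ be the open $2^{i-1}$-neighborhood of $f(A\cap V)$. Normalize volume so that the unit ball has volume $1$. We claim that

$$\operatorname{vol}(U_V)\ge|A\cap V|\,\big((i+1)/2\big)^D .$$

This is clear for $i=0$. If $V$ has height $i+1$, then $U_V$ is the union of the $2^{i-1}$-neighborhoods of the sets $U_{V'}$, over the blocks $V'\subset V$ of height $i$ that meet $A$. These neighborhoods are disjoint, because different $V'$ are at distance $2^{i+1}$. By Brunn–Minkowski, the $D$-th root of the volume of each is at least

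$$|A\cap V'|^{1/D}(i+1)/2+2^{i-1}\ \ge\ |A\cap V'|^{1/D}(i+2)/2 .$$

Summing the volumes proves the claim.

Suppose $|A|\ge n/2$ and $f(A)$ lies in a ball of radius $R$. The claim for $V=X$ gives $R+2^{b-1}\ge2^{b-2}(b+1)$. Hence, for every $u$, at least half of the points $v$ satisfy $|f(u)-f(v)|\ge2^{b-2}(b-1)$. Since $d\le2^b$, we get $\Phi_q(f)\ge\Phi_1(f)\ge(b-1)/8$.

### A.2 The topological obstruction: $m:=\lceil D/2\rceil\le\min(s,q/2)$

**Theorem A** (van Kampen–Flores; see Matoušek, 2003). *Let $\Sigma$ be the $m$-skeleton of the $(2m+2)$-simplex. Every continuous map $\Sigma\to\mathbb R^{2m}$ identifies two points that lie in disjoint faces.*

Matoušek (1990) used this theorem for worst case distortion. To reach the critical moment, we combine it with local averaging in the manner of Brezis and Nirenberg (1995).

Give $\Sigma$ the Euclidean metric of the standard simplex, and let $c_0>0$ be the least distance between disjoint faces. Let $X$ be a $\delta$-net of $\Sigma$, with $\delta$ small. It is $(K,m)$-homogeneous with $K$ independent of $\delta$, and $n\asymp\delta^{-m}$. For dyadic $t\in[10\delta,c_0/20]$, put

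$$I(t)=\sum_{t\le|x-w|\le7t}P(x)P(w)\rho_f(x,w)^{2m}.$$

Each pair contributes to at most three of these sums. So we can fix $t$ with $I(t)\lesssim\Phi_{2m}(f)^{2m}/\log n$.

For $z\in\Sigma$, let $g(z)$ be the average of the points $f(x)$ with weights proportional to $(2t-|x-z|)_+$. The map $g$ is continuous. Both $X\cap B(z,t)$ and $E_z=\{w\in X:3t\le|w-z|\le5t\}$ have probability $\gtrsim t^m$. Jensen's inequality therefore gives

$$\min_{w\in E_z}|g(z)-f(w)|^{2m}\lesssim t^{-2m}\sum_{x\in X\cap B(z,2t)}\ \sum_{w\in E_z}P(x)P(w)|f(x)-f(w)|^{2m}\lesssim I(t).$$

As $D\le2m$, Theorem A yields $z,z'$ with $g(z)=g(z')$ and $|z-z'|\ge c_0$. The corresponding minimizers $w,w'$ satisfy

$$c_0/2\le|w-w'|\le|f(w)-f(w')|\lesssim I(t)^{1/(2m)}.$$

Hence $\Phi_q(f)\ge\Phi_{2m}(f)\gtrsim(\log n)^{1/(2m)}\ge(\log n)^{1/q}$. $\square$

## B Proof of Theorem 2

We first replace $d$ by a snowflake, that is, a power $\beta<1$ of a metric (B.1). We map the result to $\mathbb R^{\lfloor s\rfloor}$ with small fibers (B.2), tear its image (B.3), and pull the torn metric back (B.4).

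For a function $g\ge0$ on pairs, write $\|g\|_p^p=\sum_{x\ne y}P(x)P(y)g(x,y)^p$. We use two published results.

**Theorem B** (Local lemma; Erdős and Lovász, 1975). *Consider finitely many events determined by independent random variables. Suppose each has probability at most $\pi$ and shares variables with at most $\Delta$ others. If $4\pi(\Delta+1)\le1$, then with positive probability none of them occurs.*

Let $\eta$ be a homeomorphism of $[0,\infty)$. A bijection $F$ between metric spaces is *$\eta$-quasisymmetric* if $d(x,y)\le\tau\,d(x,z)$ implies $d(Fx,Fy)\le\eta(\tau)\,d(Fx,Fz)$.

**Theorem C** (Lang and Schlichenmaier, 2005, Theorem 1.2). *Quasisymmetric bijections preserve Nagata dimension.*

We need the uniform version: an $\eta$-quasisymmetric image of a finite $(\Gamma,k)$-Nagata space is $(\Gamma',k)$-Nagata with $\Gamma'=\Gamma'(\Gamma,k,\eta)$. Suppose instead that a sequence of such images needs $\Gamma'\to\infty$. Rescale all domains and images to diameter $1$, and form the two disjoint unions, with distance $1$ between different pieces. Every point is at distance at least $1/2$ from some point of its own piece. Comparing with such a point shows that the union of the maps is quasisymmetric with modulus $\max\{\tau,2\eta(2\tau)\}$. Its domain has Nagata dimension at most $k$ and its image does not, contradicting Theorem C.

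### B.1 A snowflake adapted to the distribution

The following deformation is in the spirit of the strong $A_\infty$ weights of David and Semmes (1990). For a finite space $(X,d)$ with distribution $P$, put

$$\lambda(x,t)=\inf_{r\ge t}\frac{r}{P(B(x,r))}.$$

**Lemma A.** *For $1/2<\beta<1$ there is a metric $e$ on $X$ with*

$$e(x,y)^\beta\asymp d(x,y)^\beta\,\lambda(x,d(x,y))^{1-\beta}$$

*and the following properties:*

*(a) $e^\beta\ge d$, and $\|e^\beta/d\|_p\lesssim1$ whenever $(1-\beta)p<1$;*

*(b) if $d$ is $(K,s)$-homogeneous, then $e$ is $(O(K),s)$-homogeneous;*

*(c) the identity $(X,d)\to(X,e)$ is quasisymmetric with $\eta(\tau)=O(\tau+\tau^2)$.*

*Proof.* The definition gives, for $t\le t'$ and $d(x,y)\le t$,

$$t\le\lambda(x,t)\le\frac t{P(B(x,t))},\qquad\lambda(x,t)\le\lambda(x,t')\le\frac{t'}t\lambda(x,t),\qquad\lambda(y,t)\le2\lambda(x,t).\tag{1}$$

Let $\gamma=1/\beta-1\in(0,1)$ and $\ell(x,y)=d(x,y)\lambda(x,d(x,y))^\gamma$. By (1), $\ell(y,x)\le2\ell(x,y)$. We claim that every chain of distinct points $x=x_0,\dots,x_N=y$ satisfies $\sum_i\ell(x_i,x_{i+1})\ge\ell(x,y)/400$.

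Put $t=d(x,y)$, $\lambda_0=\lambda(x,t)$, $u_i=d(x,x_i)$ and $t_i=d(x_i,x_{i+1})$. Stop the chain at the first point with $u_i\ge t$. The intervals $[u_i-t_i,u_i+t_i]$ of the retained steps cover $[0,t]$.

Call step $i$ *cheap* if $\lambda(x_i,t_i)<\lambda_0/100$. In that case some $r_i\ge t_i$ satisfies $r_i<\lambda_0P(B(x_i,r_i))/100$. We must have $r_i<t$, since $\lambda(x_i,t)\ge\lambda_0/2$.

Among the intervals $[u_i-r_i,u_i+r_i]$ of cheap steps, choose a disjoint subfamily whose triples cover them all. The corresponding balls $B(x_i,r_i)$ are disjoint and lie in $B(x,2t)$. Their radii thus sum to at most $\lambda_0P(B(x,2t))/100\le t/50$. So the cheap steps cover length at most $6t/50$, and the other steps have $\sum t_i\ge t/4$. These cost at least $(t/4)(\lambda_0/100)^\gamma$, which proves the claim.

Let $e$ be the shortest path metric for the edge lengths $400\max\{\ell(x,y),\ell(y,x)\}$. Then $\ell\le e\le800\ell$, and (c) follows from (1).

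For (a), (1) gives $1\le e^\beta/d\lesssim P(B(x,d(x,y)))^{-(1-\beta)}$. For fixed $x$, the points $y$ with $P(B(x,d(x,y)))\le a$ have total mass at most $a$. The $p$-th moment is therefore $\lesssim\int_0^1a^{-(1-\beta)p}\,da$.

For (b), let $A$ have $e$-diameter at most $R$ and $d$-diameter $t=d(x,y)>0$, with $x,y\in A$. If $u,v\in A$ and $d(u,v)\le\kappa t$ with $\kappa\le1$, then (1) gives $e(u,v)\le1600\kappa\,\ell(x,y)\le1600\kappa R$. Now cover $A$ by at most $K\kappa^{-s}$ subsets of $d$-diameter at most $\kappa t$. $\square$

### B.2 Maps with small fibers

Random multiscale maps are combined with the local lemma by Abraham, Bartal, and Neiman (2008) and by Naor and Neiman (2012). The moment estimate below is the local nondeterminism argument from the theory of random fields. Lemma C is related to the Lipschitz light maps of David (2023), but it controls covering numbers of the fibers.

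**Lemma B.** *Fix $K,s$, an integer $m\ge1$, $\alpha\in(0,1)$ and $\theta>(s-\alpha m)_+$. There is $C_1$ such that the following holds for all large $L$. Let $(X,e)$ be finite and $(K,s)$-homogeneous, let $r,a>0$, and let $F:X\to\mathbb R^m$ be $(a/r)$-Lipschitz. Then there is a $(C_1a/r)$-Lipschitz map $H$ with $|H-F|\le C_1L^\alpha a$ such that every $A\subset X$ with*

$$\operatorname{diam}A\le Lr,\qquad\operatorname{diam}H(A)\le a$$

*can be covered by at most $L^\theta$ sets of diameter at most $r$.*

If the two diameter bounds hold only up to constant factors, subdividing $A$ gives a cover by $O(L^\theta)$ sets.

*Proof.* Scale so that $r=a=1$. For each dyadic $t\in[1/8,L]$ take a $t$-net $N_t$. With independent $\xi_{t,v}$, uniform in $[0,1]^m$, put

$$H(x)=F(x)+\sum_t\sum_{v\in N_t}t^\alpha\big(2-e(x,v)/t\big)_+\,\xi_{t,v}.$$

For each $t$, only $O(1)$ terms are nonzero at any point. Since $\sum t^\alpha\lesssim L^\alpha$ and $\sum t^{\alpha-1}\lesssim1$, both bounds on $H$ hold for a suitable $C_1$.

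For $x_0\in N_{1/2}$, let $Y(x_0)$ count the $x\in N_{1/2}\cap B(x_0,2L)$ with $|H(x)-H(x_0)|\le1+C_1$. Moving each point of $A$ to its nearest point of $N_{1/2}$ shows that it suffices to have $Y(x_0)\le L^\theta$ for all $x_0$.

Consider $x_1,\dots,x_b\in N_{1/2}\cap B(x_0,2L)$, and let $u_i=e(x_i,\{x_0,\dots,x_{i-1}\})$. If $u_i>0$, choose a dyadic $t\in(u_i/8,u_i/4]$ and $v\in N_t$ within distance $t$ of $x_i$. The variable $\xi_{t,v}$ has coefficient at least $t^\alpha$ in $H(x_i)$, and it does not affect $H(x_0),\dots,H(x_{i-1})$. Given all other variables, $x_i$ is therefore counted with probability $\lesssim(1+u_i)^{-\alpha m}$. This bound is trivial if $u_i=0$. By induction, all $b$ points are counted with probability at most $\prod_iO\big((1+u_i)^{-\alpha m}\big)$.

Fix $\theta'$ strictly between $(s-\alpha m)_+$ and $\theta$. Summation over dyadic annuli around $x_0,\dots,x_{i-1}$ gives $\sum_{x_i}(1+u_i)^{-\alpha m}\lesssim iL^{\theta'}$. Hence $\mathbb E\,Y(x_0)^b\le C_bL^{\theta'b}$, and

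$$\Pr\big(Y(x_0)>L^\theta\big)\le C_bL^{-(\theta-\theta')b}.$$

This event involves only variables with $v\in B(x_0,4L)$, so it shares variables with $O(L^s)$ others. Fix $b>s/(\theta-\theta')$ and apply Theorem B. $\square$

**Lemma C.** *Let $(X,e)$ be finite and $(K,s)$-homogeneous, and let $m\ge0$, $\beta\in(0,1)$ and $\theta>(s-\beta m)_+$. There is $\varphi:X\to\mathbb R^m$ with $|\varphi(x)-\varphi(y)|\lesssim e(x,y)^\beta$ and the following property. For $r\le R$, every $A$ with $\operatorname{diam}A\le R$ and $\operatorname{diam}\varphi(A)\le r^\beta$ can be covered by $O((R/r)^\theta)$ sets of diameter at most $r$.*

*Proof.* For $m=0$ take the constant map. Otherwise scale so that $\operatorname{diam}X\le1$, and put $r_j=L^{-j}$, $a_j=r_j^\beta$ and $F_0=0$. Obtain $F_j$ from $F_{j-1}$ by Lemma B, with $r=r_j$, $a=a_j$, $\alpha=\beta$ and an admissible exponent $\theta'<\theta$. This is possible for large $L$, because $C_1a_{j-1}/r_{j-1}=C_1L^{\beta-1}a_j/r_j\le a_j/r_j$.

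The limit $\varphi=\lim F_j$ satisfies $|\varphi-F_j|\le2C_1a_j$. For $r_j<e(x,y)\le r_{j-1}$, this gives $|\varphi(x)-\varphi(y)|\le C_1(L+4)a_j\lesssim e(x,y)^\beta$.

It also shows that a set of diameter at most $r_{j-1}$ whose $\varphi$-image has diameter at most $a_j$ is covered by $O(L^{\theta'})\le L^\theta$ subsets of diameter at most $r_j$. Apply this successively at the levels $r_j$ between $R$ and $r$. The two incomplete levels at the ends cost a constant factor. $\square$

### B.3 Tearing Euclidean space

In this section $|\cdot|$ is the maximum norm.

**Lemma D.** *Fix integers $0\le k<m$, and let $1\le p<2k+2$ and $1/2<\beta<1$. For every finite $Z\subset\mathbb R^m$ with a distribution $\nu$, there is an injective map $\Psi:Z\to\mathbb R^m$ such that:*

*(a) $\sum_{x\ne y}\nu(x)\nu(y)\big(|\Psi x-\Psi y|/|x-y|\big)^p\lesssim1$;*

*(b) $\Psi(Z)$ is $(O(1),k)$-Nagata;*

*(c) $|x-y|\lesssim t^\beta\lambda(\Psi x,t)^{1-\beta}$ for all $x\ne y$, where $t=|\Psi x-\Psi y|$ and $\lambda$ refers to the image distribution on $\Psi(Z)$.*

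Part (c) says that Lemma A repairs any contraction caused by $\Psi$. The basic move, pushing points away from a randomly placed skeleton, goes back to Federer and Fleming (1960).

*Proof.* Let $\varepsilon\le1/100$ be a small constant.

**One tear.** Let $h(x)$ be the $(k+1)$-th smallest of the numbers $\operatorname{dist}(x_i,\mathbb Z)$. This function is $1$-Lipschitz.

For $0<a\le\varepsilon$ put $a^*=(a+\varepsilon)/2$. Let $g_a:\mathbb R\to\mathbb R$ be the odd map that commutes with integer translations, fixes $0$ and $1/2$, sends $a$ to $a^*$, and is affine on $[0,a]$ and $[a,1/2]$. Its slopes lie in $[1/2,\varepsilon/a]$, and $g_\varepsilon$ is the identity. For $a<b\le\varepsilon$, comparison at the breakpoints gives

$$\sup|g_a-g_b|\le\frac{2\varepsilon}{b}(b-a),\qquad\sup|g_a^{-1}-g_b^{-1}|\le4(b^*-a^*).$$

For $h(x)>0$, put $a(x)=\min\{h(x),\varepsilon\}$, and let $\Theta x$ be obtained by applying $g_{a(x)}$ to each coordinate of $x$. The maps $g_a$ preserve the order of the distances to $\mathbb Z$, so $\min\{h(\Theta x),\varepsilon\}=a(x)^*$. It follows that $|\Theta x-x|\le\varepsilon/2$, that $h(\Theta x)\ge\varepsilon/2$, and that

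$$\tfrac16|x-y|\le|\Theta x-\Theta y|\le\frac{3\varepsilon}{\max\{a(x),a(y)\}}\,|x-y|.$$

To place the tear, take independent $\xi_v$, uniform in $[0,2^{-m-2}]^m$, and put

$$Tx=x+\sum_{v\in\mathbb Z^m}(1-|x-v|)_+\,\xi_v.$$

The map $T-\mathrm{id}$ is $\frac12$-Lipschitz, so $T$ is a bijection and $T,T^{-1}$ are $2$-Lipschitz. At each $x$ some $\xi_v$ has coefficient at least $1/2$, whence

$$\Pr\big(h(Tx)\le u\big)\lesssim u^{k+1}.\tag{2}$$

The map $S=T^{-1}\Theta T$ fixes $x$ if $h(Tx)\ge\varepsilon$. It satisfies $|Sx-x|\le\varepsilon$, $h(TSx)\ge\varepsilon/2$, and

$$\tfrac1{24}|x-y|\le|Sx-Sy|\le12\max\{1,\varepsilon/h(Tx)\}\,|x-y|.\tag{3}$$

**All scales.** Scale so that $\operatorname{diam}Z\le1$, and let $r_j=\varepsilon^j$. We will choose realizations $T_j,S_j$ of $T,S$ in turn. For $x\in Z$ and $j\ge1$, set

$$x^{(0)}=x,\qquad x^{(j)}=r_jS_j(x^{(j-1)}/r_j),\qquad h_j(x)=h\big(T_j(x^{(j-1)}/r_j)\big).$$

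Step $j$ moves a point by at most $r_{j+1}$. So $\Psi x=\lim x^{(j)}$ exists, and steps $j,j+1,\dots$ together move a point by at most $2r_{j+1}$.

Write $t_j=|x^{(j)}-y^{(j)}|$. Call $x,y$ *close at step $j$* if $t_{j-1}\le10r_{j+1}$. In that case $|h_j(x)-h_j(y)|\le20\varepsilon$. If they are not close at step $j$, then

$$t_i>6r_{j+1}\quad\text{and}\quad t_{j-1}/2\le t_i\le2t_{j-1}\qquad\text{for all }i\ge j,\tag{4}$$

and they are never close again. By (3) we have $t_j\ge24^{-j}t_0$, so distinct points are close exactly at the steps $1,\dots,J$, for some finite $J=J(x,y)\ge0$. In particular, $\Psi$ is injective.

Define

$$w_j(x)=\max\{1,300\varepsilon/h_j(x)\}^{p/2},\qquad v_j(x)=w_j(x)\,\mathbf 1\{h_j(x)\le320\varepsilon\},\qquad W_j=\prod_{i\le j}w_i .$$

If a pair is close at step $j$ and one of its points moves, then both values of $h_j$ are at most $21\varepsilon$. So (3), applied with each of the two points, gives $(t_j/t_{j-1})^p\le w_j(x)w_j(y)$. This also holds if neither point moves. With (4) we obtain

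$$\big(|\Psi x-\Psi y|/|x-y|\big)^p\le2^p\,W_J(x)W_J(y).\tag{5}$$

If one of the weights $w_j$ of a close pair exceeds $1$, both values of $h_j$ are at most $320\varepsilon$. Hence pairs that are close at step $j$ satisfy

$$w_j(x)w_j(y)-1\le v_j(x)v_j(y).\tag{6}$$

**Choosing the tear at step $j$.** Let $\mu_j=W_{j-1}\nu$, with $W_0=1$. Partition $Z$ into *cells* $Q$, according to the half-open cube of the grid $r_j\mathbb Z^m$ that contains $x^{(j-1)}$. For $z\in Q$, let $N(z)$ be the set of points of $Q$ that are close to $z$ at step $j$, including $z$. Let $z_Q\in Q$ maximize $\mu_j(N(z))$. We require, for every cell,

$$\sum_{x\in Q}v_j(x)\nu(x)\le\sqrt\varepsilon\,\nu(Q),\qquad\sum_{x\in Q}v_j(x)\mu_j(x)\le\sqrt\varepsilon\,\mu_j\big(Q\setminus N(z_Q)\big).\tag{7}$$

Take $T_j$ random. Since $p/2<k+1$, (2) gives $\mathbb E\,v_j(x)\lesssim\varepsilon^{k+1}\le\varepsilon$. Except with probability $O(\varepsilon)$ we also have $h_j(z_Q)>340\varepsilon$, and then $v_j$ vanishes on $N(z_Q)$. By Markov's inequality, (7) fails for a given cell with probability $O(\sqrt\varepsilon)$.

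This event involves only the $\xi_v$ at the vertices of one cube. For small $\varepsilon$, Theorem B gives a choice of $T_j$ for which (7) holds in all cells and $h_j>0$ on $Z$.

**Proof of (a).** Let $\Omega=\sum_{x\ne y}\nu(x)\nu(y)W_J(x)W_J(y)$, a finite number. Close points lie in equal or adjacent cubes. By telescoping, (6) and (7),

$$\Omega\le1+3^m\sum_j\sum_Q\Big(\sum_{x\in Q}v_j(x)\mu_j(x)\Big)^2\le1+3^m\varepsilon\sum_j\sum_Q\mu_j\big(Q\setminus N(z_Q)\big)^2.$$

The choice of $z_Q$ gives

$$\mu_j\big(Q\setminus N(z_Q)\big)^2\le\sum_{x\in Q}\ \sum_{y\in Q\setminus N(x)}\mu_j(x)\mu_j(y).$$

A pair in the last sum is not close at step $j$, and it has $t_{j-1}\le r_j$. If $j\ge2$, (4) shows that it was close at step $j-1$. In all cases $J(x,y)=j-1$. So each ordered pair occurs for at most one $j$, with exactly its weight in $\Omega$. Therefore $\Omega\le1+3^m\varepsilon\,\Omega$, and $\Omega\le2$ for small $\varepsilon$. Now (5) gives (a).

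**Proof of (b).** For all $x$ and $j$, we have $h(T_j(\Psi x/r_j))\ge\varepsilon/2-4\varepsilon^2\ge\varepsilon/4$.

Put $\tau=\varepsilon/(4k+4)$. A point $y$ with $h(y)\ge\varepsilon/4$ has at most $k$ coordinates at distance less than $\varepsilon/4$ from $\mathbb Z$. So for some $l\in\{0,\dots,k\}$, none of the numbers $\operatorname{dist}(y_i,\mathbb Z)$ lies in $[l\tau,(l+1)\tau)$. For fixed $l$, the points with this last property form boxes of diameter at most $1$ at mutual distance at least $\tau$.

Pulling these $k+1$ families back, we cover $\Psi(Z)$ by sets of diameter at most $2r_j$, of which any set of diameter at most $\tau r_j/4$ meets at most $k+1$. Also $\operatorname{diam}\Psi(Z)\le2$, so the trivial cover handles the scales above $\tau r_1/4$. Thus $\Psi(Z)$ is $(8/(\tau\varepsilon),k)$-Nagata.

**Proof of (c).** Let $j_1<\dots<j_b$ be the steps $j\le J$ at which $x$ or $y$ moves. By (3) and (4), $|x-y|\le2\cdot24^b\,t$. Since $\lambda(\Psi x,t)\ge t$, we may assume $b\ge1$.

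Let $M(r)=\nu\{z:|\Psi z-\Psi x|\le r\}$, and let $j$ be one of these steps, so that $h_j(x)\le21\varepsilon$. If $|\Psi z-\Psi x|\le10r_{j+1}$, then $|z^{(j-1)}-x^{(j-1)}|\le14r_{j+1}$. Hence $v_j(z)\ge1$, and $z$ lies in the cell of $x$ or in an adjacent one. All points of these cells end within $10r_j$ of $\Psi x$. The first inequality in (7) therefore gives

$$M(10r_{j+1})\le\sqrt\varepsilon\,M(10r_j).$$

Consequently the radii $R_i=10r_{j_i+1}$ satisfy $M(R_i)\le\varepsilon^{i/2}$. They also satisfy $R_{i+1}\le\varepsilon R_i$ and $R_b\ge t/2$.

Let $r\ge t$, and let $i$ be the number of these radii that are at least $r$. Then $M(r)\le\varepsilon^{i/2}$, and if $i<b$ we have $r>R_{i+1}\ge\varepsilon^{-(b-i-1)}t/2$. In every case $r/M(r)\ge\varepsilon^{-(b-1)/2}\,t/2$. Thus

$$\lambda(\Psi x,t)\ge\varepsilon^{-(b-1)/2}\,t/2.$$

Taking $\varepsilon$ so small that $\varepsilon^{-(1-\beta)/2}\ge24$ gives $24^b\lesssim(\lambda(\Psi x,t)/t)^{1-\beta}$, which proves (c). $\square$

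### B.4 Assembling the metric

**Reduction to the product distribution.** It suffices to bound $\|e^\beta/d\|_q$. Indeed, if no point has mass above $1/2$, then $\Pi\le2P\times P$. If $x_0$ has mass above $1/2$, then $\Pi\le4P'\times P'$ for $P'=\frac12\delta_{x_0}+\frac12P(\,\cdot\mid x\ne x_0)$, and we work with $P'$.

**Parameters.** Let $m=\lfloor s\rfloor\ge k$. If $k<m$, then $q<2k+2$, and we fix $p\in(q,2k+2)$. If $k=m$, let $p=2q$. Define $p'$ by $1/q=1/p+2/p'$. Fix $\theta$ with $s-m<\theta<\min\{1,s'-m\}$. Then take $\beta\in(1/2,1)$ so close to $1$ that

$$\theta>s-\beta m,\qquad m+\theta\le\beta s',\qquad(1-\beta)p'<1.$$

**Construction.**

1. Let $e_1$ be the metric of Lemma A for $(X,d,P)$.
2. Let $\varphi:X\to\mathbb R^m$ be the map of Lemma C for $(X,e_1)$. Put $Z=\varphi(X)$, with the image distribution $\nu$.
3. Let $\Psi$ be the map of Lemma D. If $k=m$, take the identity, which satisfies the same three conclusions.
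4. Apply Lemma A to $\Psi(Z)$ with its image distribution, and transfer the resulting metric to a metric $e_2$ on $Z$.

Finally, set

$$e(x,y)=\max\{e_1(x,y),\,e_2(\varphi x,\varphi y)\}.$$

The metric $e_2$ is $(O(1),m)$-homogeneous by Lemma A(b). It is $(\Gamma,k)$-Nagata with $\Gamma=O(1)$, by Lemma D(b), Lemma A(c) and the uniform version of Theorem C. Lemma D(c) gives $|a-b|\lesssim e_2(a,b)^\beta$ on $Z$. Together with Lemma C, this yields:

$(\ast)$ If $r\le R$, $\operatorname{diam}_{e_1}A\le R$ and $\operatorname{diam}_{e_2}\varphi(A)\le r$, then $A$ is covered by $O((R/r)^\theta)$ sets of $e$-diameter at most $r$.

**Proof of (a).** We have $e^\beta\ge e_1^\beta\ge d$ and $\|e_1^\beta/d\|_{p'}\lesssim1$. If $a=\varphi x$ and $b=\varphi y$ are distinct, then

$$\frac{e_2(a,b)^\beta}{d(x,y)}\lesssim\frac{e_2(a,b)^\beta}{|\Psi a-\Psi b|}\cdot\frac{|\Psi a-\Psi b|}{|a-b|}\cdot\frac{e_1(x,y)^\beta}{d(x,y)}.$$

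By Lemmas A(a) and D(a), the three factors have bounded norms of orders $p'$, $p$ and $p'$. Hölder's inequality gives (a).

**Proof of (b).** Let $A$ have $e$-diameter at most $R$. Cover $\varphi(A)$ by $O((R/r)^m)$ sets of $e_2$-diameter at most $r$, and apply $(\ast)$ to their preimages in $A$. This uses $O((R/r)^{m+\theta})$ sets, and $m+\theta\le\beta s'$.

**Proof of (c).** Given $r$, take a Nagata cover of $(Z,e_2)$ at scale $r$. Split the preimage of each member into its classes under chains with steps of $e_1$-length at most $r$. A set of $e$-diameter at most $r$ meets at most $k+1$ preimages, and at most one class in each.

It remains to bound the diameter of a class. Its image has $e_2$-diameter at most $\Gamma r$. Suppose its $e_1$-diameter is $R\ge\Gamma r$. By $(\ast)$, it is covered by $O((R/r)^\theta)$ sets of diameter at most $\Gamma r$. Being connected by $r$-chains, it has $R\lesssim(R/r)^\theta(\Gamma+1)r$. Since $\theta<1$, this forces $R\lesssim r$. $\square$

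## C Proofs of Theorems 3 and 4

### C.1 General position

It remains to embed the snowflake given by Theorem 2. We need a form of Assouad's theorem (Assouad, 1983) in dimension $2k+1$, and we include a proof to keep the paper self-contained. At each scale it uses the Menger–Nöbeling argument. The order of operations, first limiting overlaps by a random map and then perturbing into general position, follows Gromov and Guth (2012).

**Lemma E.** *Let $(X,e)$ be finite, $(K,s)$-homogeneous and $(\Gamma,k)$-Nagata. If $D\ge2k+1$ and $s/D<\beta<1$, there is $f:X\to\mathbb R^D$ with $|f(x)-f(y)|\asymp e(x,y)^\beta$.*

*Proof.* Scale so that $\operatorname{diam}X\le1$. Fix $\alpha\in(s/D,\beta)$ and $\theta=(\beta-\alpha)/3$. For large $L$, put $r_j=L^{-j}$, $a_j=r_j^\beta$ and $\delta=L^{-2\theta}$. Starting from $F_0=0$, we construct maps $F_j:X\to\mathbb R^D$ such that, with constants independent of $L$ and $j$:

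1. $\operatorname{Lip}F_j\lesssim a_j/r_j$ and $|F_j-F_{j-1}|\lesssim L^\alpha a_j$;
2. $|F_j(x)-F_j(y)|\ge\delta a_j$ whenever $r_j<e(x,y)\le r_{j-1}$.

This suffices. The limit $f$ has $|f-F_j|\lesssim L^{-3\theta}a_j$, which is at most $\delta a_j/4$ for large $L$. For $r_j<e(x,y)\le r_{j-1}$ we then have $\delta a_j/2\le|f(x)-f(y)|\lesssim La_j$.

**Construction.** For large $L$, property 1 at level $j-1$ gives $\operatorname{Lip}F_{j-1}\le a_j/r_j$. Apply Lemma B to $F_{j-1}$ with $m=D$, $r=r_j$ and $a=a_j$, and call the result $H$.

Take a Nagata cover $\{U\}$ at scale $r'=r_j/(\Gamma+1)$. Normalize the functions $(r'/2-e(x,U))_+$ to a partition of unity $\chi_U$. These functions are $O(1/r_j)$-Lipschitz, and their supports have diameter at most $r_j$. Each *simplex* $\Delta(x)=\{U:\chi_U(x)>0\}$ has at most $k+1$ elements. By homogeneity, a set of diameter at most $r_j$ meets $O(1)$ supports, so its points give rise to $O(1)$ simplices.

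Choose $x_U\in U$ and independent $\zeta_U$, uniform in $[0,1]^D$, and put

$$z_U=H(x_U)+a_j\zeta_U,\qquad F_j(x)=\sum_U\chi_U(x)\,z_U .$$

On the support of $\chi_U$ we have $|z_U-H|\lesssim a_j$. Writing $F_j-H=\sum_U\chi_U\,(z_U-H)$ gives property 1, and also $|F_j-H|\le C_2a_j$ for a constant $C_2$.

**Separation.** Property 2 is automatic unless $|H(x)-H(y)|\le(2C_2+1)a_j$. When this inequality holds and $r_j<e(x,y)\le r_{j-1}$, call $\{\Delta(x),\Delta(y)\}$ a *conflict*. The two simplices of a conflict are disjoint. For a fixed $U\in\Delta(x)$, the possible points $y$ form a set of diameter $O(Lr_j)$ whose $H$-image has diameter $O(a_j)$. By Lemma B, each $U$ therefore occurs in $O(L^\theta)$ conflicts.

Call a conflict *bad* if the convex hulls of its two vertex sets $\{z_i\}$ and $\{z'_i\}$ are within distance $\delta a_j$. In that case $z_0$ is within $\delta a_j$ of the affine space

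$$z'_0+\operatorname{span}\{z_i-z_0,\ z'_i-z'_0\},$$

which has dimension at most $2k<D$. Use $\zeta_0$, the differences $\zeta_i-\zeta_0\in[-1,1]^D$ and the $\zeta'_i$ as integration variables. The affine space does not depend on the first of these, so integrating over it shows that the conflict is bad with probability $O(\delta)$.

Since $\delta L^\theta\to0$, Theorem B gives a choice with no bad conflict when $L$ is large. This proves property 2. $\square$

### C.2 Theorem 3

We may take $D=D^*(s,q)$. Fix $s'\in(s,D)$, and let $k$, $\beta$ and $e$ be as in Theorem 2. Then $D\ge2k+1$, and $e$ is homogeneous with exponent $\beta s'<\beta D$. Lemma E gives $f$ with $|f(x)-f(y)|\asymp e(x,y)^\beta$. By Theorem 2(a), $\min\rho_f\gtrsim1$ and $\mathbb E_\Pi\rho_f^q\lesssim1$. $\square$

### C.3 Theorem 4

If $D>s$, then $M$ is $(K,s_1)$-homogeneous for some $K$ and some $s_1<D$. For $q<2$ we have $D^*(s_1,q)=\lfloor s_1\rfloor+1\le D$, so Theorem 3 applies.

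If $D<s$, then $M$ is not $(K,D)$-homogeneous for any $K$. So for every large $K$ there are $r\le R$ and a set $X$ of $n>K(R/r)^D$ points whose distances lie in $(r/2,R]$. Let $f:X\to\mathbb R^D$ have $\min\rho_f=1$. The balls of radius $r/4$ around the image points are disjoint. Hence, for every $u$, at least half of the points $v$ satisfy $|f(u)-f(v)|\gtrsim n^{1/D}r$. It follows that $\Phi_q(f)\gtrsim n^{1/D}r/R\ge K^{1/D}$, which is unbounded. $\square$
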